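# HOW MANY INDEPENDENT OBSERVATIONS DOES A TIME SERIES CONTAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that serial dependence can be removed from a sample, and finds the exact cost of removing it. The data are stationary and β-mixing at a polynomial rate faster than $1/k$. Given all the others, each observation has a square-integrable conditional density, and these densities have summable autocovariances. Let $\tau$ be the largest ratio of long-run to ordinary variance among functions of one observation, or one if that is larger. For every $\varepsilon>0$, a single randomized rule that does not know the law of the data selects about $(1-\varepsilon)n/\tau$ of the $n$ observations. Their joint law approaches, in total variation, that of an independent sample from the true marginal. For every fraction $\theta<1$, the locally minimax asymptotic error of producing $\theta n$ independent observations is computed. It is zero if and only if $\theta\le1/\tau$.

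**Keywords:** Dependent Data, Effective Sample Size, Total Variation, Long-Run Variance, Delta Method, Comparison of Experiments.

## 1. Introduction

Distribution theory for an estimator is usually derived twice, first for independent data and then for time series. Aït-Sahalia [1994] set out to replace such derivations, for functionals of kernel estimators, by one theorem. His delta method contains a striking dichotomy. When the derivative of the functional is an ordinary function, dependence turns its variance into a long-run variance. When the derivative is a Dirac mass or something rougher, dependence has no effect, as Robinson [1983] had found for density and regression estimators.

If a long-run variance in the regular directions is the whole effect of dependence, it may be possible to correct the data once, before any functional is chosen. Can one select from a time series of unknown law a subsample that no test can tell from an independent sample? How large can it be? Every result proved for independent data would apply to such a subsample, with no condition on derivatives, remainders or bandwidths.

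The standard device is to keep widely spaced observations (Berbee [1979], Yu [1994]). It retains a vanishing fraction of the data, of order $1/\log n$ for a Gaussian autoregression. This paper shows, under Assumptions A1–A2 below, that any fraction smaller than $1/\tau$ can be retained. Here $\tau$ is the variance inflation of the worst regular functional. When $\tau>1$, no procedure can deliver a fraction larger than $1/\tau$ throughout a neighborhood of the process, even if it may create new points. The smallest error at each larger fraction below one is also found. The marginal law need not be smooth, and the data need not be Markov.

The effective sample size for a mean goes back to Bayley and Hammersley [1946], and its worst case over functions has been used as a simulation diagnostic (Fang, Cao and Skeel [2022]). Those notions match variances. Here the entire joint law is matched.

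The closest earlier results compare dependent and independent samples without selecting from them. Neumann [1998] pairs the two samples so that few points differ. De Bernardini, Gallesco and Popov [2018] bound the total variation distance between the unordered samples for Markov chains with Hölder transition densities. Their bound is uniform in $n$ and small for nearly independent chains, but does not vanish as $n$ grows. Han and Niles-Weed [2024] obtain uniform bounds for shuffled independent, non-identically distributed observations. Exact sampling of one draw from an unknown finite chain was studied by Asmussen, Glynn and Thorisson [1992] and Lovász and Winkler [1995]. I know of no earlier result giving the number of asymptotically independent draws that a dependent sample can supply.

Two ideas are borrowed. One is to adjust a sufficient statistic and redraw the sample given that statistic, as in Carter [2002] and the sample amplification of Axelrod et al. [2024]. The other is the comparison of Gaussian shift experiments (Torgersen [1991]), from which the error curve takes its form.

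Section 2 describes the rule and states the theorem. Section 3 lets the data choose the size of the subsample. Section 4 compares rates of extraction, Section 5 gives examples, and Section 6 sums up. The Appendix contains the proofs.

## 2. The Extraction of an Independent Sample

### 2.1. Assumptions

The observations $X_1,\dots,X_n$ take values in a standard Borel space, such as $\mathbb R^d$. They come from a process with law $P$ and marginal $F$, both unknown. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(F)$, and $L_0^2(F)$ for its centered elements.

**Assumption A1:** $(X_j)_{j\in\mathbb Z}$ is strictly stationary and β-mixing, with $\beta_k=O(k^{-\delta})$ for some $\delta>1$.

This is the mixing condition of Aït-Sahalia [1994]. The next assumption concerns the law of one observation given the rest.

**Assumption A2:** For some σ-fields $\mathcal G_j\supset\sigma(X_i:i\ne j)$, the law of $X_j$ given $\mathcal G_j$ has a density $g_j=1+u_j$ with respect to $F$. The sequence $(X_j,u_j)$ is stationary, $E\|u_0\|^2<\infty$, and
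$$\sum_{k\ge0}c_k<\infty,\qquad c_k\equiv\sup_R|E\langle u_0,Ru_k\rangle|,$$
where $R$ ranges over the operators on $L^2(F)$ of norm at most one.

The fields $\mathcal G_j$ may contain latent variables. Section 5 verifies A2 in standard models.

### 2.2. The Long-Run Covariance Operator

For bounded $h$, let $\sigma^2(h)\equiv\sum_{k\in\mathbb Z}\mathrm{COV}(h(X_0),h(X_k))$. Lemma 1 in the Appendix shows that $\sigma^2(h)=\langle h,\Sigma h\rangle$ for centered $h$, where $\Sigma=I+K$ and $K$ is a compact self-adjoint operator on $L_0^2(F)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$ that exceed one, followed by ones if there are finitely many. Then $\lambda_l\to1$, and
$$\tau\equiv\lambda_1=\max\Big\{1,\ \sup_h\frac{\sigma^2(h)}{\mathrm{VAR}(h(X_0))}\Big\}.$$
For $\theta>0$ and $\gamma\ge0$ with $\theta+\gamma<1$, define
$$\Delta(\theta,\gamma)\equiv \mathrm{TV}\Big(\bigotimes_l N(0,1),\ \bigotimes_l N\big(0,\max\{1,\theta\lambda_l+\gamma\}\big)\Big),$$
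where TV is the total variation distance. Only finitely many factors differ. Hence $\Delta$ is continuous in its arguments and under uniform perturbations of the $\lambda_l$. Also, $\Delta(\theta,0)=0$ exactly when $\theta\le1/\tau$.

### 2.3. The Extraction Rule

A *rule* is any sequence of randomized maps, not depending on $P$, from $n$ observations to $m$ points. Its error is
$$\mathrm{err}_n(P)\equiv\mathrm{TV}\big(\text{law of the output},\ F^{\otimes m}\big).$$

The following rule selects $m=\lfloor\theta n\rfloor$ of the observations. It has one tuning constant $s\in(0,1)$, with $\theta<s^2$. Order the sample space by a fixed Borel injection into $\mathbb R$, and break ties with independent uniform variables. Let $n_0=\lfloor\sqrt n\rfloor$ and $D=\lceil\log n\rceil$.

1. Cut the sample space into cells $A_1,\dots,A_D$ at the empirical $D$-quantiles of $X_1,\dots,X_{n_0}$. Put $e(x)=\sqrt D\,(1_{A_a}(x))_{a\le D}$.

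2. From $X_{2n_0+1},\dots,X_{3n_0}$, compute the sum $\hat S$ of the sample autocovariance matrices of $e(X_j)$ at lags $|k|\le n^{1/8}$. Regard $\hat S$ as an operator on $H=\{z\in\mathbb R^D:\sum_a z_a=0\}$. Put
$$B=\theta\hat S+\frac{\theta(1-s)}{s}I,\qquad V=\max\{I-B,\ (1-s)I\},$$
the maximum being taken eigenvalue by eigenvalue.

3. Keep each of the last $N=n-4n_0$ observations independently with probability $s$. Let $\hat p$ be the vector of cell frequencies among those kept.

4. Draw $\xi\sim N(0,V)$ on $H$ and form $T=m\hat p+\sqrt{m/D}\,\xi$. Round its first $D-1$ coordinates to the nearest integers, and adjust the last so that the sum is $m$. Call the result $\tilde T$.

5. From each cell $A_a$, choose $\tilde T_a$ of the kept observations at random without replacement. Output them in random order. If this is infeasible, output any $m$ observations.

Sampling at random would add a prescribed amount of noise to cell counts that may already be too variable. Step 4 adds only the amount needed to reach the multinomial variance. The random deletions of Step 3 ensure that almost no trace of dependence remains inside the cells.

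### 2.4. The Exact Cost of Independence

A rule that ignores the data and simulates from a guess of $F$ is perfect when the guess is right. Lower bounds must therefore refer to neighborhoods. Call $P'$ *$(r,\eta)$-close* to $P$ if it satisfies A1–A2, the two laws of $(X_1,\dots,X_r)$ are within $\eta$ in total variation, and $\sup_l|\lambda_l'-\lambda_l|<\eta$.

**Theorem:** *Suppose that $P$ satisfies A1–A2, and let $0<\theta<1$.*

*(i) If $\theta<s^2$, the rule of Section 2.3 satisfies*
$$\limsup_{n\to\infty}\mathrm{err}_n(P)\le\Delta(\theta,\gamma),\qquad\gamma=(1-s)(1+\theta/s).$$
*The bound is zero if $\theta\tau\le s^2$, and it tends to $\Delta(\theta,0)$ as $s\to1$.*

*(ii) For every rule with $\lfloor\theta n\rfloor$ outputs, every $r\ge1$ and every $\eta>0$, there is a fixed process $P'$, $(r,\eta)$-close to $P$, such that*
$$\limsup_{n\to\infty}\mathrm{err}_n(P')\ge\Delta(\theta,0)-\eta .$$
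*If $P$ is a first-order Markov chain, $P'$ can be taken to be one too.*

Part (i) applies at every $P'$, so the two parts together give
$$\inf_{\text{rules}}\ \inf_{r,\eta}\ \sup_{P'\ (r,\eta)\text{-close to }P}\ \limsup_{n\to\infty}\ \mathrm{err}_n(P')=\Delta(\theta,0).$$

The reason for (ii) is that too many independent draws would estimate some mean better than its efficiency bound permits. Part (i) says that this is the only obstruction. Total variation takes account of every statistic of the output, including spacings, extremes and kernel estimators at all bandwidths. Yet the optimal error is determined by finitely many regular functionals, namely the means of the eigenfunctions with $\lambda_l>1/\theta$.

## 3. Consistent Estimation of the Effective Sample Size

Knowledge of $\tau$ is not needed. Let $\hat\tau$ be the larger of one and the top eigenvalue of $\hat S$. When the output has a random size $M$, define the error as the expected total variation distance between its law given $M$ and $F^{\otimes M}$.

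**Corollary:** *Fix $s\in(0,1)$ and run the rule with $\theta=s^3/\hat\tau$. For every process satisfying A1–A2,*
$$\hat\tau\xrightarrow{p}\tau,\qquad M/n\xrightarrow{p}s^3/\tau,\qquad\mathrm{err}_n(P)\to0 .$$

Conversely, let $1/\tau<\theta<1$. No rule has both vanishing error and $\Pr(M\ge\theta n)\to1$ at every process $(r,\eta)$-close to $P$. Otherwise its first $\lfloor\theta n\rfloor$ outputs would contradict (ii). In this sense the sample contains $n/\tau$ independent observations.

## 4. Rates of Extraction

*(i) Simpler rules.* Keeping every $q$-th observation has error at most $(n/q)\beta_q$. Under A1 this bound certifies only $o(n^{\delta/(1+\delta)})$ observations. For a Gaussian autoregression with coefficient $\rho\ne0$, the first sample autocorrelation of the output detects dependence unless $\rho^{2q}n/q\to0$. Regular spacing then yields $O(n/\log n)$ observations. A simple random subsample of size $\theta n$ has limiting covariance operator $I+\theta K$, so it fails for every fixed $\theta>0$ unless $K=0$.

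*(ii) Windows.* To *trim* the process to a set $A$ is to replace every observation outside $A$ by one common symbol. Trimming preserves A1–A2, since it replaces $u_j$ by an orthogonal projection of $u_j$.

Extend $K$ by $K1=0$. A centered function of the trimmed observation has the form $h=h_0-\int h_0\,dF$, with $h_0$ supported in $A$. It satisfies $\|h\|^2\ge(1-F(A))\|h_0\|^2$. The constant of the trimmed process therefore obeys
$$\tau_A\le1+\frac{\|1_AK1_A\|_{\mathrm{op}}}{1-F(A)} .$$
Since $K$ is compact, $\tau_A\to1$ as $F(A)\to0$. Independence on a small window thus costs almost no observations. This is the counterpart, for the whole sample, of the absence of time-series terms for derivatives concentrated at a point.

*(iii) A1 alone does not suffice.* Concatenate independent blocks, each being with equal probability one uniform variable or a triple $(U,U',U+U'\bmod1)$. The stationary version is geometrically β-mixing and pairwise independent, so $\Sigma=I$. But a selection of more than $(3/4+\varepsilon)n$ observations contains a complete triple with probability tending to one. An independent sample almost surely contains none.

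## 5. Examples and Applications

Two covariance inequalities are used below. If $u_0$ and $u_k$ are measurable with respect to σ-fields having maximal correlation $\rho$, then $c_k\le\rho E\|u_0\|^2$. If those fields have mixing coefficient $\beta$ and $\|u_0\|\le C$, then $c_k\le2C^2\beta$. The first follows coordinatewise and the second by coupling.

**Example 1: Markov Chains and Diffusions**

Consider an aperiodic ergodic chain with transition density $p(x,y)$ relative to $F$, two-step density $p_2$, and transition operator $Q$ on $L_0^2(F)$. Then
$$g_0(y)=p(X_{-1},y)\,p(y,X_1)/p_2(X_{-1},X_1).$$
The condition $E\|g_0\|^2<\infty$ implies both A1 and A2. Indeed, it gives $p\in L^2(F\otimes F)$ by Jensen's inequality, so $Q$ is Hilbert–Schmidt with spectral radius below one. Both $\beta_k\le\|Q^k\|_{\mathrm{HS}}$ and $c_k\le\|Q^{k-2}\|_{\mathrm{op}}E\|u_0\|^2$ then decay geometrically. The condition holds for Gaussian AR(1) processes. It also holds whenever $p$ is bounded, since $E\|g_0\|^2\le\sup p^2$.

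For a reversible chain, $\lambda_l=(1+\mu_l)/(1-\mu_l)$, where the $\mu_l$ are the positive eigenvalues of $Q$. A reversible diffusion meeting the condition, with spectral gap $\kappa$ and sampling interval $t$, therefore contains $n\tanh(\kappa t/2)$ independent observations.

For the Gaussian AR(1) with $\rho=1/2$, any fraction below one third can be extracted with vanishing error. At one half, the optimal error is $\mathrm{TV}(N(0,1),N(0,3/2))\approx0.098$.

**Example 2: Transition Densities and Autoregression Functions**

If $p$ is bounded in Example 1, the non-overlapping blocks of $d$ consecutive observations again form a chain with bounded transition density. The Corollary then supplies a number proportional to $n$ of asymptotically independent draws from the joint law of $(X_1,\dots,X_d)$. Nonparametric autoregression is thereby reduced to regression with independent data. The constant is not claimed to be optimal for this problem.

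**Example 3: Gaussian Processes**

Let $X$ be a Gaussian vector process satisfying A1, with summable autocovariances and spectral density bounded away from zero. Causal invertible ARMA processes qualify. Write $X_j=Z_j+\zeta_j$, where $\zeta$ is a small nondegenerate Gaussian white noise independent of $Z$, and include $Z$ in $\mathcal G_j$. Then $u_j$ is a function of $Z_j$. Its second moment is finite because the canonical correlations of $X_0$ and $Z_0$ are below one. The maximal correlation of the Gaussian vectors $Z_0$ and $Z_k$ is their top canonical correlation, which is summable. So A2 holds.

For a scalar process with autocorrelations $r_k\ge0$, the Hermite expansion gives $\tau=\sum_{k\in\mathbb Z}r_k$. The classical effective sample size for the mean is then the exact number of independent observations.

**Example 4: Measurement Error**

Let $X_j=Z_j+\zeta_j$, where $Z$ is any $\mathbb R^d$-valued process satisfying A1 and $\zeta$ is independent i.i.d. noise with a bounded density. Trim to a set on which the density of $X_0$ is bounded below, and include $Z$ in $\mathcal G_j$. Then $u_j$ is a bounded function of $Z_j$, so $c_k=O(\beta_k)$. No structure is required of $Z$ beyond A1.

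**Example 5: Non-Gaussian ARMA Processes**

Let $X$ be a scalar causal invertible ARMA process. Suppose that its innovations have finite variance and density $e^{-\psi}$ with $\psi''$ bounded, as with logistic errors or Student errors of finite variance. Trimmed to a compact interval, the process satisfies A1–A2. This is checked at the end of the Appendix.

**Example 6: Kernel Functionals**

Compute any estimator, test or confidence band from the output of the Corollary. Its law differs by $o(1)$ in total variation from its law under independent sampling of the same size. The bound is the same for all procedures. In particular, the delta method holds with its independent-data variance wherever it holds for independent data. Cross-validated bandwidths, Efron's bootstrap and non-differentiable functionals need no separate treatment.

The price is a loss of precision. A regular functional with derivative $\varphi$ has asymptotic variance close to $\tau\,\mathrm{VAR}(\varphi)/n$ when $s$ is close to one, against $\sigma^2(\varphi)/n$ on the full sample. When the estimator uses only a small window, as for the density at a point, trimming first makes the loss negligible by Section 4.

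## 6. Conclusions

Under A1–A2, a stationary sample of size $n$ contains $n/\tau$ independent draws from its marginal law, and they can be found without knowing that law. The spectrum of the long-run covariance operator gives both this number and the least error incurred by asking for more. Irregular functionals never limit the extraction.

The results are asymptotic for a fixed process, and no finite-sample guarantee is given. When $F$ is continuous, A2 excludes repeated values, such as those produced by Metropolis rejections. The size of the largest independent subsample for such processes is left open.

## References

Aït-Sahalia, Y. [1994], "The Delta Method for Nonparametric Kernel Functionals," working paper, University of Chicago.

Asmussen, S., P. W. Glynn and H. Thorisson [1992], "Stationarity Detection in the Initial Transient Problem," *ACM Transactions on Modeling and Computer Simulation*, 2, 130–157.

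Axelrod, B., S. Garg, Y. Han, V. Sharan and G. Valiant [2024], "On the Statistical Complexity of Sample Amplification," *Annals of Statistics*, 52.

Bayley, G. V. and J. M. Hammersley [1946], "The 'Effective' Number of Independent Observations in an Autocorrelated Time Series," *Journal of the Royal Statistical Society, Supplement*, 8, 184–197.

Berbee, H. [1979], *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

Carter, A. V. [2002], "Deficiency Distance between Multinomial and Multivariate Normal Experiments," *Annals of Statistics*, 30, 708–730.

de Bernardini, D. F., C. Gallesco and S. Popov [2018], "On Uniform Closeness of Local Times of Markov Chains and i.i.d. Sequences," *Stochastic Processes and their Applications*, 128; arXiv:1610.02532.

Fang, Y., Y. Cao and R. D. Skeel [2022], "Quasi-Reliable Estimates of Effective Sample Size," *IMA Journal of Numerical Analysis*, 42.

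Greenwood, P. E. and W. Wefelmeyer [1995], "Efficiency of Empirical Estimators for Markov Chains," *Annals of Statistics*, 23, 132–143.

Han, Y. and J. Niles-Weed [2024], "Approximate Independence of Permutation Mixtures," arXiv:2408.09341.

Lovász, L. and P. Winkler [1995], "Exact Mixing in an Unknown Markov Chain," *Electronic Journal of Combinatorics*, 2, R15.

Mokkadem, A. [1988], "Mixing Properties of ARMA Processes," *Stochastic Processes and their Applications*, 29, 309–315.

Neumann, M. H. [1998], "Strong Approximation of Density Estimators from Weakly Dependent Observations by Density Estimators from Independent Observations," *Annals of Statistics*, 26, 2014–2048.

Rio, E. [2017], *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Robinson, P. M. [1983], "Nonparametric Estimators for Time Series," *Journal of Time Series Analysis*, 4, 185–207.

Torgersen, E. [1991], *Comparison of Statistical Experiments*, Cambridge University Press.

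van der Vaart, A. W. and J. A. Wellner [1996], *Weak Convergence and Empirical Processes*, Springer.

Yu, B. [1994], "Rates of Convergence for Empirical Processes of Stationary Mixing Sequences," *Annals of Probability*, 22, 94–116.

## Appendix

For an orthogonal projection $\Pi$ of $L^2(F)$, put $v(\Pi)=\sum_{k\in\mathbb Z}|E\langle\Pi u_0,\Pi u_k\rangle|$. For every finite $J\subset\mathbb Z$,
$$E\Big\|\sum_{j\in J}\Pi u_j\Big\|^2\le v(\Pi)\,|J|,\qquad v(\Pi)\le\sum_{k\in\mathbb Z}\min\{c_{|k|},\,E\|\Pi u_0\|^2\}.\tag{1}$$
For a finite partition $\mathcal A$, let $E_{\mathcal A}$ be the conditional expectation under $F$ given the cell. Write $v=v(I)$ and $v_{\mathcal A}=v(I-E_{\mathcal A})$.

Say that a sequence of partitions *becomes fine* if $E_{\mathcal A}\to I$ strongly. Such sequences exist on every standard Borel space. Along them $v_{\mathcal A}\to0$, by (1) and dominated convergence.

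**Proof of Theorem:** Two lemmas are needed.

**Lemma 1 (Compactness):** *Under A1–A2, $\sigma^2(h)=\|h\|^2+\langle h,Kh\rangle$ for bounded centered $h$, with $K$ compact and self-adjoint.*

**Lemma 2 (Independence within Cells):** *Assume A2. Let $Y_1,\dots,Y_N$ be $X_1,\dots,X_N$ in uniformly random order, and let $\nu\le N$. Obtain $Y_i^*$ by redrawing $Y_i$ from $F$ conditioned on its cell of $\mathcal A$, independently for each $i$. Then the laws of $(Y_i)_{i\le\nu}$ and $(Y_i^*)_{i\le\nu}$ are within total variation distance*
$$4\Big(\frac{\nu}{N-\nu+1}\Big)^{1/2}(v\,v_{\mathcal A})^{1/4}.$$

*Proof of Lemma 1.* Let $S_n=\sum_{j\le n}h(X_j)$. The variable $S_n-h(X_j)$ is $\mathcal G_j$-measurable, and $E[h(X_j)\mid\mathcal G_j]=\langle u_j,h\rangle$. Therefore
$$ES_n^2-n\|h\|^2=E\Big[S_n\sum_{j\le n}\langle u_j,h\rangle\Big]-nE\langle u_0,h\rangle^2 .$$
If $\Pi h=h$, divide by $n$, use (1) and let $n\to\infty$ to get
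$$\big|\sigma^2(h)-\|h\|^2\big|\le v(\Pi)^{1/2}\|h\|\,\sigma(h)+v(\Pi)\|h\|^2 .$$
With $\Pi=I$ this gives $\sigma(h)\le C\|h\|$, so $K$ exists and is bounded. With $\Pi=I-E_{\mathcal A}$ it gives $\|\Pi K\Pi\|_{\mathrm{op}}\to0$ as $\mathcal A$ becomes fine. Since $K-\Pi K\Pi$ has finite rank, $K$ is compact. ∎

*Proof of Lemma 2.* Write $Y_i=X_{\pi(i)}$. Given $\pi$, the vector $Y_{<\nu}=(Y_1,\dots,Y_{\nu-1})$ is $\mathcal G_{\pi(l)}$-measurable for each $l\ge\nu$. Hence $Y_l$ has conditional density $E[g_{\pi(l)}\mid Y_{<\nu}]$ given $Y_{<\nu}$. By exchangeability this is the same density $\rho$ for all $l\ge\nu$. Averaging over these $l$ gives
$$\rho-1=E\Big[\frac1{N-\nu+1}\sum_{l\ge\nu}u_{\pi(l)}\ \Big|\ Y_{<\nu}\Big].$$
Jensen's inequality and (1), applied given $\pi$, yield
$$E\|\Pi(\rho-1)\|^2\le\frac{v(\Pi)}{N-\nu+1}.\tag{2}$$

Let $\bar\rho=E_{\mathcal A}\rho$. For $a,b\ge0$,
$$(\sqrt a-\sqrt b)^2\le2(a-b)^2+2|a-b|\,|b-1|,$$
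as is seen by treating $b\ge1/2$ and $b<1/2$ separately. Both $\|\rho-\bar\rho\|$ and $\|\bar\rho-1\|$ are at most $\|\rho-1\|$. So (2) and the Cauchy–Schwarz inequality give
$$E\int(\sqrt\rho-\sqrt{\bar\rho})^2dF\le4E\big[\|\rho-\bar\rho\|\,\|\rho-1\|\big]\le\frac{4(v\,v_{\mathcal A})^{1/2}}{N-\nu+1}.\tag{3}$$

Since all the successive conditional densities exist, $(Y_i)_{i\le\nu}$ has a symmetric density $L_\nu=L_{\nu-1}\,\rho(y_\nu)$ with respect to $F^{\otimes\nu}$. Work under $F^{\otimes\nu}$, and let $\mathcal L$ be the σ-field generated by the cell labels. The density of $(Y_i^*)_{i\le\nu}$ is $E[L_\nu\mid\mathcal L]$.

Given $\mathcal L$, the coordinates are independent, so the Efron–Stein inequality applies to $\sqrt{L_\nu}$. Its $\nu$ terms have equal expectations by symmetry. The last one is at most the left side of (3), because $\sqrt{L_{\nu-1}\bar\rho}$ depends on $y_\nu$ only through its label. With $w=E[\sqrt{L_\nu}\mid\mathcal L]$, it follows that
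$$\|\sqrt{L_\nu}-w\|_2^2\le\frac{4\nu(v\,v_{\mathcal A})^{1/2}}{N-\nu+1}.$$
Finally, $w^2$ is $\mathcal L$-measurable and $\|w\|_2\le1$, so
$$\tfrac12\big\|L_\nu-E[L_\nu\mid\mathcal L]\big\|_1\le\|L_\nu-w^2\|_1\le2\|\sqrt{L_\nu}-w\|_2 .\qquad∎$$

**(i)** Take $1<\delta<2$ without loss of generality. Write $a\approx b$ when $a-b=O(n^{-c})$ for some $c>0$. This notation absorbs any power of $D$.

*Reduction to a uniform marginal.* After the injection into $\mathbb R$, let $U_j$ be the tie-breaking variables and put $X_j'=F(X_j-)+U_jF(\{X_j\})$. The $X_j'$ are uniform on $[0,1]$ and are ordered as the rule orders the data, and $X_j=F^{-1}(X_j')$. They satisfy A1. They satisfy A2 with densities $g_j\circ F^{-1}$, once the $U_i$, $i\ne j$, are added to $\mathcal G_j$. Their long-run covariance operator extends $\Sigma$ by the identity, so the $\lambda_l$ are unchanged. We may therefore suppose that $F$ is uniform and that the cells are intervals.

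*Steps 1 and 2.* The three stretches of data used by the rule are separated by gaps of length $n_0$. At a cost of $2\beta_{n_0}$ in total variation they may be taken independent.

Let $p_a=F(A_a)$. Given the cells, let $C_0$ and $S_0$ be the covariance and long-run covariance of $e(X_j)$, as operators on $H$. The empirical distribution function of the first stretch has variance $O(1/n_0)$ at each point. In the second stretch, and up to powers of $D$, each sample autocovariance at a lag of at most $\ell=n^{1/8}$ has root mean square error $O((\ell/n_0)^{1/2})$, while the omitted lags contribute $O(\ell^{1-\delta})$. Since $\ell(\ell/n_0)^{1/2}=O(n^{-1/16})$, Chebyshev's inequality shows that, with probability tending to one,
$$\max_a|p_a-1/D|\approx0,\qquad C_0\approx I,\qquad\hat S\approx S_0 .\tag{4}$$
It suffices to prove the bound conditionally, along any sequence of outcomes of the first two stretches satisfying (4). Fix such a sequence.

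The intervals shrink, so the partitions become fine, and $E_{\mathcal A}KE_{\mathcal A}\to K$ in norm by Lemma 1. For $z\in H$, the function $z^\top e$ has variance $z^\top C_0z$ and long-run variance $z^\top S_0z$. By (4) and the min–max principle,
$$\sup_l|\hat\lambda_l-\lambda_l|\to0,\tag{5}$$
where the $\hat\lambda_l$ are the eigenvalues of $\hat S$ exceeding one, followed by ones.

Now $B+V=\max\{I,\ \theta\hat S+\gamma I\}$, and $\theta<s^2$ is equivalent to $\theta+\gamma<1$. So only a bounded number of eigenvalues of $B+V$ differ from one, and (5) gives
$$\mathrm{TV}\big(N(0,B+V),\,N(0,I)\big)\to\Delta(\theta,\gamma).\tag{6}$$

*The law of $T$.* Let $b_j$ be the Bernoulli variables of Step 3, let $\nu=\sum b_j$, and put $\bar e=e-\int e\,dF$. Then
$$W\equiv\sqrt{D/m}\,(T-mp)=\frac{\sqrt m}{\nu}\sum_jb_j\bar e(X_j)+\xi .$$
For a Borel set $G\subset H$, let $\phi(x)=\Pr(x+\xi\in G)$. Since $V\ge(1-s)I$, the directional derivatives of $\phi$ up to order three are bounded by a constant depending only on $s$. As $\nu=sN(1+O_p(n^{-1/2}))$, we have, uniformly in $G$,
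$$\Pr(W\in G)=E\phi(R_n)+o(1),\qquad R_n=\frac{\sqrt\theta}{s\sqrt N}\sum_jb_j\bar e(X_j).$$
The long-run covariance of $(\sqrt\theta/s)\,b_j\bar e(X_j)$ is
$$\frac{\theta}{s^2}\big\{sC_0+s^2(S_0-C_0)\big\}\approx B .$$

Split the sum into blocks of length $L=\lfloor\sqrt n\rfloor$, separated by gaps of length $q=\lfloor n^{(1+\delta)/(4\delta)}\rfloor$. Since $q/L\approx0$ and the $\beta_k$ are summable, deleting the gaps and the last incomplete block changes $R_n$ by a vector whose $L^2$ norm is $\approx0$. Making the blocks independent costs $O(\sqrt n\,\beta_q)\approx0$ in total variation.

For a bounded centered sequence satisfying A1, a block sum has second moment $O(L)$. Its fourth moment is
$$O\Big(L^2+L\sum_{k\le L}k^2\beta_k\Big)=O(L^{4-\delta})$$
(Rio [2017], Chapter 2). Its third absolute moment is thus $O(L^{(5-\delta)/2})$.

Replace the blocks one at a time by Gaussian vectors with the same covariance. By Taylor's formula the total change in $E\phi$ is, up to powers of $D$,
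$$O\big(\sqrt n\,L^{(5-\delta)/2}n^{-3/2}\big)=O\big(n^{(1-\delta)/4}\big).$$
The covariance of a block sum, divided by $L$, differs from the long-run covariance by $O(L^{1-\delta})$, again up to powers of $D$. The resulting Gaussian vector therefore has covariance $\approx B$. Since $B+V\ge I$, we conclude that
$$\mathrm{TV}\big(\text{law of }W,\ N(0,B+V)\big)\to0.\tag{7}$$

*Rounding.* Let $t$ be an integer vector with sum $m$ and $\max_a|t_a-mp_a|\le D\sqrt m$. By Stirling's formula, its multinomial$(m,p)$ probability is
$$(2\pi m)^{-(D-1)/2}\Big(\prod_ap_a\Big)^{-1/2}\exp\Big\{-\sum_a\frac{(t_a-mp_a)^2}{2mp_a}\Big\}$$
times a factor $\approx1$, uniformly in $t$. By (4), this is also, up to such a factor, the probability that $mp+\sqrt{m/D}\,N(0,I)$ is rounded to $t$. These vectors $t$ carry probability tending to one. With (6) and (7), this gives
$$\limsup_n\ \mathrm{TV}\big(\text{law of }\tilde T,\ \text{multinomial}(m,p)\big)\le\Delta(\theta,\gamma).\tag{8}$$

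*Step 5.* Uniformly in $a$, the count $\tilde T_a$ is $(1+o_p(1))\theta n/D$, while $(1+o_p(1))sn/D$ observations are kept in $A_a$. Since $\theta<s$, Step 5 is feasible with probability tending to one.

Given $\nu$, the kept observations in random order are distributed as $(Y_i)_{i\le\nu}$. Moreover $\nu/(N-\nu+1)\to s/(1-s)$ in probability, and $v_{\mathcal A}\to0$. By Lemma 2 we may replace the kept observations by $(Y^*_i)_{i\le\nu}$ at a vanishing cost. This leaves the law of the labels, and hence that of $\tilde T$, unchanged.

Steps 4 and 5 choose among the kept observations using their labels only. After the replacement, and given $\tilde T$, the output therefore consists of $\tilde T_a$ independent draws from $F(\cdot\mid A_a)$ for each $a$, in random order. An independent sample from $F$ has the same law given its cell counts, and those counts are multinomial. So (8) bounds the asymptotic error.

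Finally, if $\theta\tau\le s^2$, then $\theta\tau+\gamma\le\theta\tau/s+1-s\le1$, and the bound is zero.

**(ii)** Call a process a *cell process* if it is built as follows. There are a finite partition $\mathcal A$ into cells of positive $F$-measure, and a stationary irreducible aperiodic finite Markov chain $Z$ whose states are labeled by the cells. Given $Z$, the $X_j$ are independent, and $X_j$ is drawn from $F$ conditioned on the cell of $Z_j$.

A cell process satisfies A1. It satisfies A2 when $Z$ is included in $\mathcal G_j$, since $u_j$ is then a bounded function of $Z_j$. Its operator $\Sigma$ is the identity on functions with mean zero in every cell.

*Approximation of $P$.* Concatenate independent words of length $L$ or $L+1$, each length having probability $1/2$. Let each word be distributed as the labels of that many consecutive observations under $P$. The current word and the position in it form an irreducible aperiodic finite chain. Its stationary version defines a cell process with marginal $F$.

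By A2, $(X_1,\dots,X_r)$ has a density with respect to $F^{\otimes r}$ under $P$. The $r$-dimensional law of the cell process is within $r/L$ of the law obtained by averaging that density over products of cells. As $L\to\infty$, its long-run covariance operator tends to $I+E_{\mathcal A}KE_{\mathcal A}$. Taking $\mathcal A$ fine and then $L$ large makes the cell process as close to $P$ as desired.

If $P$ is a first-order chain, use a different approximation. As in Example 1, its transition density $p$ is in $L^2(F\otimes F)$ and $Q$ has spectral radius below one. Moreover
$$\Sigma=(I-Q)^{-1}+(I-Q^*)^{-1}-I .$$
Replace $p$ by $(1-\varepsilon)(E_{\mathcal A}\otimes E_{\mathcal A})p+\varepsilon$. This defines a cell process in which $Z_j$ is the label of $X_j$, and which is a first-order chain. The new density tends to $p$ in $L^2$ as $\mathcal A$ becomes fine and $\varepsilon\to0$. Hence $\Sigma$ and the $r$-dimensional laws converge.

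*A parametric family.* Put $\Delta^*=\Delta(\theta,0)-\eta$, which may be assumed positive. Let $t$ parametrize the transition matrices of $Z$ having the same nonzero entries as the one just constructed. Let $P_t$, $F_t$ and $\Delta_t$ be the corresponding cell process, marginal and value of $\Delta(\theta,0)$. In the Markov case every $P_t$ is a first-order chain. By continuity, the approximation and an open ball $\mathcal U$ can be chosen so that $P_t$ is $(r,\eta)$-close to $P$ and $\Delta_t>\Delta^*$ for all $t\in\mathcal U$.

The experiment of observing $Z_1,\dots,Z_n$ is locally asymptotically normal at each $t$. Its efficiency bound for the stationary mean $\mu(t)$ of a vector function of the state is the long-run covariance matrix $\Omega_t$ of that function (Greenwood and Wefelmeyer [1995]). The local asymptotic minimax theorem (van der Vaart and Wellner [1996], Theorem 3.11.5) then gives the following. For any randomized estimators $\hat\mu_n$, any closed centered ellipsoid $\mathcal E$, and along any subsequence,
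$$\inf_{J\text{ finite}}\ \limsup_n\ \min_{z\in J}\ P_{t+z/\sqrt n}\Big(\sqrt m\,\big\{\hat\mu_n-\mu(t+z/\sqrt n)\big\}\in\mathcal E\Big)\le N(0,\theta\Omega_t)(\mathcal E).\tag{9}$$
The law of $X$ given $Z$ does not involve $t$. Any function of the output of a rule is therefore a randomized estimator in this experiment.

*From fixed processes to local alternatives.* Suppose, contrary to (ii), that $\limsup_n\mathrm{err}_n(P_t)<\Delta^*$ for every $t\in\mathcal U$. For each $n$ the error is continuous in $t$. By dominated convergence, the sets
$$\mathcal B_n=\{t\in\mathcal U:\mathrm{err}_n(P_t)>\Delta^*\}$$
have Lebesgue measure tending to zero. Pass to a subsequence along which these measures are summable. By translation invariance and the Borel–Cantelli lemma, there is a $t\in\mathcal U$ such that, for each rational vector $z$, $t+z/\sqrt n\notin\mathcal B_n$ eventually.

Changing $z$ to $z'$ changes the law of the data, and the law $F_{t+z/\sqrt n}^{\otimes m}$, by $O(|z-z'|)+o(1)$ in total variation. Consequently, along the subsequence,
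$$\limsup_n\ \mathrm{err}_n(P_{t+z/\sqrt n})\le\Delta^*\quad\text{for every }z.\tag{10}$$

*The contradiction.* Let $h=(h_1,\dots,h_d)$ be orthonormal eigenfunctions in $L_0^2(F_t)$ for all the eigenvalues of $\Sigma_t$ exceeding $1/\theta$. They are constant on cells, and $d\ge1$ because $\Delta_t>0$. For this $h$, the matrix $\theta\Omega_t$ is diagonal with entries above one. The set $\mathcal E$ on which the density of $N(0,I_d)$ is at least that of $N(0,\theta\Omega_t)$ is thus a centered ellipsoid, and
$$N(0,I_d)(\mathcal E)-N(0,\theta\Omega_t)(\mathcal E)=\Delta_t .$$

Let $\hat\mu_n$ be the mean of $h$ over the output. If the output were an independent sample from $F_{t+z/\sqrt n}$, the probability in (9) would tend to $N(0,I_d)(\mathcal E)$ by the central limit theorem. By (10), its actual lower limit is at least $N(0,I_d)(\mathcal E)-\Delta^*$ for every $z$. Then (9) gives $\Delta_t\le\Delta^*$, which is false. ∎

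**Proof of Corollary:** Consistency of $\hat\tau=\hat\lambda_1$ follows from (5). The fraction $s^3/\hat\tau$ and the size $M$ depend only on the first two stretches of data, on which the proof of (i) conditions. Along outcomes satisfying (4), that proof applies unchanged to a deterministic sequence $\theta_n\to\theta=s^3/\tau$. This limit satisfies $\theta<s^2$ and $\theta\tau<s^2$, so the conditional error tends to zero. Convexity of total variation gives the same conclusion conditionally on $M$ alone. ∎

**Verification of Example 5:** The process is geometrically β-mixing (Mokkadem [1988]). Write its innovations as $\epsilon_t=\sum_{i\ge0}a_iX_{t-i}$, with geometrically decaying $a_i$. The variables $\zeta_t=\epsilon_t-a_tX_0$ do not involve $X_0$. Condition on $(X_i)_{i\le t_1,\,i\ne0}$ and let $t_1\to\infty$. By martingale convergence, the Lebesgue density of $X_0$ given all the other observations is
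$$q(x)\propto\exp\Big(-\sum_{t\ge0}\{\psi(\zeta_t+a_tx)-\psi(\zeta_t)\}\Big).$$
Since $(\log q)''$ is bounded by a constant, so is $q$.

Drop from the sum the terms with $t>r$, and from each $\zeta_t$ the observations before time $-r$. For $R\ge1$, the supremum over $[-R,R]$ of the change in the exponent has expectation $O(R^2\rho^r)$, for some $\rho<1$. The expected mass of $q$ outside $[-R,R]$ is $O(R^{-2})$. Taking $R=\rho^{-r/4}$ shows that $q$ is within expected $L^1$ distance $O(\rho^{r/2})$ of a function of $(X_i)_{|i|\le r}$. That function may be truncated at the bound for $q$.

The marginal density is continuous and positive, hence bounded below on the trimming interval. So $u_0$ is bounded and is approximated geometrically fast, in mean square, by bounded functions of $(X_i)_{|i|\le r}$. The second covariance inequality of Section 5, with $r=\lfloor k/3\rfloor$, now shows that $c_k$ decays geometrically. ∎
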